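# Newton Nonholonomic Source Seeking for Elliptic Quadratic Maps: Sharp Limits of Monotone Scalar Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton source seeker of Todorovski and Krstić turns a unicycle at a constant rate and scales its forward velocity feedback by a scalar gain. On quadratic maps with circular level sets, its convergence rate does not depend on the Hessian. We show that this property fails on elliptic quadratic maps for every nonnegative scalar gain that depends only on time and the Hessian and is *monotone*, meaning that a larger Hessian never produces a larger gain. For the average dynamics and Hessians with spectrum in $[1,K]$, we prove three sharp worst-case bounds. The best tuning of the Newton seeker has rate $(1+o(1))K^{-1/4}$ per radian of turning. The best monotone gain that repeats every half-turn has rate of order $K^{-1/5}$. With arbitrary time dependence, the best monotone gain needs order $\ln K$ turns to halve the signal deficit. We then construct a nonmonotone seeker with the same dither and turning rate. It is semiglobally practically stable on every elliptic quadratic map, and the Floquet exponents of its average system do not depend on the Hessian.

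## I. Introduction

We determine how much of the Hessian invariance of the Newton source seeker [16] survives when the level sets of a quadratic map are ellipses. The obstruction is a feature that the seeker shares with Newton's method: it lowers its gain when the curvature grows.

*Background:* Newton-based extremum seeking removes the Hessian from the local convergence rate by estimating and inverting it [6], [10], recently also with bounded update rates [9]. These schemes dither every coordinate. A unicycle that tunes its forward velocity, as in [17], senses the slope and curvature only along its current heading. Todorovski and Krstić [16] invert this curvature with a scalar Riccati filter. They prove semiglobal practical stability, with a Hessian-independent local rate, when the Hessian is a multiple of the identity. Later work on nonholonomic seekers includes derivative estimation with a servo-mounted sensor [8] and event-triggered seeking on anisotropic quadratic maps [14]. We know of no earlier lower bound, in terms of the condition number, that holds for all tunings of a nonholonomic seeker.

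The average dynamics form a rank-one gradient flow, or equivalently an oscillator with time-varying damping. It is classical that both weak and excessive damping slow such a system [1], [7], [15]. The closest quantitative result is due to Chitour, Mason and Prandi [3], who find the order of the worst decay rate over all persistently exciting signals. In their problem the signal is chosen adversarially. In ours the designer chooses the gain and may use the exact Hessian to do so. Only the map and the initial position are adversarial.

*Contribution:* The table summarizes our results for the average dynamics, in the worst case over $I\preceq H\preceq KI$. Rates are in units of the turning rate. The first four rows give the best performance within each class, with $K$ known to the designer.

| Scalar gain | Worst-case performance | Theorem |
|---|---|---|
| Constant, or Riccati with fixed bandwidth | rate $\asymp K^{-3/5}$ | 3 |
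| Riccati, all parameters tuned | rate $(1+o(1))K^{-1/4}$ | 3 |
| Monotone, repeating every half-turn | rate $\asymp K^{-1/5}$ | 2 |
| Monotone, arbitrary in time | $\asymp\ln K$ turns to halve the deficit | 1 |
| Nonmonotone design of Section VI | local position rate $1$ for every $H$ | 4 |

The lower bounds concern a constant turning rate and a feedback proportional to the slope along the heading. They do not cover seekers that steer or reconstruct the lateral slope.

*Organization:* Section II collects the tools and Section III states the problem. Section IV proves the bounds for monotone gains, and Section V treats the Riccati filter. Section VI presents the new seeker, and Section VII gives a numerical example.

*Notation:* We write $e(\theta)=[\cos\theta,\sin\theta]^\top$ and $\mathbf e_1=e(0)$. The symbol $|\cdot|$ denotes the Euclidean norm or the length of an interval, and $\|\cdot\|$ is the operator norm. The relations $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants, which are absolute unless stated otherwise. The eigenvalues of $H\succ0$ are $\lambda_1\le\lambda_2$, and $\kappa=\lambda_2/\lambda_1$. For $K\ge2$, let $\mathcal H_K=\{H:I\preceq H\preceq KI\}$.

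## II. Preliminaries: Damped Oscillators and Practical Stability

Let a prime denote $d/d\phi$, and consider
$$y'=-b(\phi)\,vv^\top y,\qquad v=e(\phi),\tag{1}$$
where $b\ge0$ is measurable and locally bounded. The components $\xi=v^\top y$ and $\zeta=e(\phi+\pi/2)^\top y$ satisfy
$$\xi'=\zeta-b\xi,\qquad \zeta'=-\xi,\qquad (|y|^2)'=-2b\xi^2.\tag{2}$$
Forward transition matrices therefore have norm at most one. We call $L=2\int b\xi^2d\phi$ the *loss* over an interval. If $\xi(\phi_0)=0$ and $\zeta(\phi_0)=1$, variation of constants gives
$$|\xi(\phi)|\le\int_{\phi_0}^{\phi}\exp\Big(-\int_\sigma^\phi b\Big)d\sigma,\tag{3a}$$
$$|y(\phi_0+\pi)+y(\phi_0)|^2\le\xi(\phi_0+\pi)^2+\Big(\int_{\phi_0}^{\phi_0+\pi}|\xi|\Big)^2.\tag{3b}$$

The next two lemmas are versions of estimates in [4] and [15], respectively. The Appendix gives short proofs.

**Lemma 1.** *If a $2\times2$ matrix $M$ has $\|M\|\le1$ and spectral radius $r<1$, then $\|(I\pm M)^{-1}\|\le3/(1-r)$.*

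**Lemma 2.** *Suppose $b_0\le b\le Ab_0$ on an interval of length $\ell\le1$, with $b_0>0$. A solution of (1) that enters the interval with $|y|=1$ has $L\gtrsim\min\{b_0\ell^3,\ell/b_0\}$. The constant depends only on $A$.*

**Definition 1.** For a system with parameter $\omega$, a point is *semiglobally practically uniformly asymptotically stable* (sGPUAS) on an open set $\mathcal O$ if the following holds. For every neighborhood $\mathcal B$ of the point and every compact $\mathcal V\subset\mathcal O$, there are a neighborhood $\mathcal Q$, a compact $\mathcal W\subset\mathcal O$, and $t_1,\omega^*>0$ such that, for all $\omega>\omega^*$ and all initial times $t_0$:

1. solutions from $\mathcal Q$ stay in $\mathcal B$;
2. solutions from $\mathcal V$ stay in $\mathcal W$ and lie in $\mathcal B$ for $t\ge t_0+t_1$.

**Lemma 3** ([12]). *Suppose that, as $\omega\to\infty$, the solutions of a system on $\mathbb R^n$ converge to those of a limit system on time intervals of any fixed length, uniformly in the initial time and in initial states from compact sets. If the origin of the limit system is globally uniformly asymptotically stable, then it is sGPUAS for the original system.*

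## III. Unicycle Source Seeking Problem

The vehicle is
$$\dot x=u_1e(\theta),\qquad\dot\theta=u_2,\tag{4}$$
and it measures only $F(x)$.

**Assumption 1** (Elliptic quadratic field). *For an unknown symmetric $H\succ0$,*
$$F(x)=F^*-\tfrac12(x-x^*)^\top H(x-x^*).\tag{5}$$

We put the origin at $x^*$ and call $\Delta(x)=F^*-F(x)$ the *deficit*. The turning rate is a constant $u_2=\omega_0>0$, and we choose the time unit so that $\omega_0=1$. A half-turn then lasts $\pi$. We abbreviate $e=e(\theta)$ and write $a=e^\top He$ for the curvature along the heading.

Consider the seekers
$$\begin{aligned}
u_1&=\omega^{1-p}D(q)(F(x)-\nu)\sin\omega t+\alpha\omega^p\cos\omega t,\\
\dot q&=f_0(q)+f_1(q)\hat a,\qquad \hat a=8\alpha^{-2}\omega^{2-2p}(F(x)-\nu)\cos2\omega t,\\
\dot\nu&=h(F(x)-\nu),
\end{aligned}\tag{6}$$
with $\alpha,h>0$ and $p\in(1/2,1)$. The functions $D\ge0$, $f_0$, $f_1$ are smooth on an open set, and $q$ may include a clock. Constant $D$ gives the gradient seeker [17]. The Newton seeker [16] has $D=d$ and $\dot d=\omega_dd(1-d\hat a)$, with bandwidth $\omega_d>0$.

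**Proposition 1.** *Let $k=\alpha/2$. Under Assumption 1, the average system of (4), (6) is*
$$\dot x=-kD(q)ee^\top Hx,\qquad\dot q=f_0(q)+f_1(q)a,\qquad\dot\nu=h(F(x)-\nu).\tag{7}$$
*Precisely, fix a time horizon and a compact subset of the state space. If a solution of (7) stays in this set, the solution of (4), (6) with the same initial data differs from it by $O(\omega^{p-1}+\omega^{1-2p})$ as $\omega\to\infty$, uniformly in the initial data.*

All propositions are proved in the Appendix. Since $q$ in (7) does not depend on $x$, the position obeys
$$\dot x=-g_H(t)\,ee^\top Hx.\tag{8}$$
We allow any gain of this form, whether or not a filter generates it.

**Definition 2.** A *gain law* on $\mathcal H_K$ is a Borel function $(H,t)\mapsto g_H(t)\ge0$ that is locally bounded in $t$. It is *monotone* if $H\succeq\tilde H$ implies $g_H(t)\le g_{\tilde H}(t)$ for all $t$. It is *settled* if each $g_H$ is $\pi$-periodic.

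Every schedule that ignores $H$ is monotone. So is the Riccati gain with a fixed $d(0)>0$, because $w=1/d$ solves $\dot w=\omega_d(a-w)$. The gains $1/a$, $e^\top H^{-1}e$ and $\operatorname{tr}H^{-1}$, which use the exact Hessian, are monotone as well. Settled laws describe filters that have locked onto the $\pi$-periodic signal $a$.

Choose $S$ with $S^\top S=H$ and $\det S>0$. Define $y=Sx$ and $\phi$ by $Se=\sqrt a\,e(\phi)$. Then $\Delta=|y|^2/2$, and (8) becomes (1) with
$$\dot\phi=\frac{\sqrt{\det H}}{a},\qquad b=\frac{g_Ha^2}{\sqrt{\det H}},\qquad b\,d\phi=g_Ha\,dt.\tag{9}$$
The angle $\phi$ gains $\pi$ in each half-turn. In principal axes we take $S=\operatorname{diag}(\sqrt{\lambda_1},\sqrt{\lambda_2})$, so that
$$a=\lambda_1/\Omega,\qquad\Omega=\cos^2\phi+\kappa^{-1}\sin^2\phi.\tag{10}$$

Let $M$ be the transition matrix of $y$ over a half-turn, and $r$ its spectral radius. For a settled law, the *rate* is $\rho(H)=-\pi^{-1}\ln r$, and the *worst-case rate* is $\rho_K=\inf_{H\in\mathcal H_K}\rho(H)$. Note that $\rho(H)\ge(1-\|M\|^2)/(2\pi)$.

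**Proposition 2.** *Suppose $0<g_0\le g_H\le Ag_0$ during a half-turn, and let $B=g_0\lambda_1/\sqrt\kappa$. Then, with a constant depending only on $A$,*
$$1-\|M\|^2\gtrsim\min\{B\sqrt\kappa,\ B^{2/3},\ 1/B\}.\tag{11}$$

A constant gain thus works well when $g_0\asymp\lambda_2^{1/2}\lambda_1^{-3/2}$. This value *increases* with $\lambda_2$, which a monotone law cannot do.

## IV. Source Seeking with Monotone Gains

### A. Arbitrary time dependence

**Theorem 1** (Logarithmically many turns). *There is an absolute constant $C$ such that the following holds for (8) and every $K\ge2$.*

*(i) For every monotone gain law and every integer $n\ge1$, there are $H\in\mathcal H_K$ and $x(0)\ne0$ such that*
$$\Delta(x(t))\ge\Big(1-\frac{Cn}{\ln K}\Big)\Delta(x(0)),\qquad0\le t\le n\pi.\tag{12}$$

*(ii) There is a gain schedule, independent of $H$, that halves the deficit within $C\ln K$ half-turns for all $H\in\mathcal H_K$ and all $x(0)$.*

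*Proof of Theorem 1.* We construct a random increasing chain of Hessians along which each half-turn can be effective only a bounded number of times on average. There are six steps.

**Step 1.** *Slope coordinates:*

Rotate the axes so that $\theta(0)=-\pi/2$. Set $g_H=0$ for $H\succeq I$ outside $\mathcal H_K$, which preserves monotonicity. Let $S$ be lower triangular with positive diagonal and $H=S^\top S\succeq I$. Then $Se=S_{11}\cos\theta\,[1,u]^\top$, where $u=\tan\phi$ increases from $-\infty$ to $\infty$ in each half-turn.

Fix the $j$th half-turn. Let $\mu$ be the image of the measure $g_HS_{11}^2\cos^2\theta\,dt$ under $t\mapsto u$. It is finite and has no atoms, and
$$dy=-[1,u]^\top[1,u]\,y\,d\mu,\qquad b\,d\phi=(1+u^2)\,d\mu\ge d\mu.\tag{13}$$
Define
$$E_j(S)=\min_\pm|M\mathbf e_1\pm\mathbf e_1|,\qquad X(u)=\sup_{J\ni u}\frac{\min\{\mu(J),1\}}{|J|},$$
where $J$ ranges over bounded intervals of positive length. Let $f(X)=\min\{X,1/X\}^{1/3}$, with $f(0)=f(\infty)=0$. Steps 2 and 3 prove that
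$$E_j(S)\lesssim\int_{\mathbb R}f(X(u))\,(1+|u|)^{-3/2}du.\tag{14}$$

Both steps use the following fact.

$(*)$ If $J$ is a bounded interval with $\mu(J)\le1$, then $X\le8/|J|$ on a subset of $J$ of measure at least $|J|/4$.

To see this, take $u$ in the middle half of $J$. An interval through $u$ that leaves $J$ contributes at most $4/|J|$ to the supremum. By the Hardy–Littlewood weak inequality on the line, with constant $2$, intervals inside $J$ contribute more than $8/|J|$ only on a set of measure at most $|J|/4$.

**Step 2.** *The case $\mu([-1,1])\le1$:*

Let $X_*=\inf_{[-1,1]}X$. By $(*)$, we have $X_*\le X\le4$ on a subset of $[-1,1]$ of measure at least $1/2$. The integral in (14) is therefore $\gtrsim X_*^{1/3}$. Since $E_j\le2$, we may assume $X_*\le1/8$.

Take $R\ge1$ with $2RX_*<1$. The definition of $X$ gives $\mu([-R,R])\le2RX_*$. We compare the solution starting at $\mathbf e_1$ with the path
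$$z(u)=[1,-1/u]^\top\ \text{ for }|u|>R,\qquad z(u)=\mathbf e_1\ \text{ for }|u|\le R.$$
For $|u|>R$ we have $[1,u]z=0$, so (13) gives $d|y-z|\le|dz|$. For $|u|\le R$, with $\beta=[1,u]y$,
$$d|y-z|^2=-2\beta(\beta-1)\,d\mu\le\tfrac12d\mu.$$
The total variation of $z$, including its two jumps, is $4/R$. Hence $E_j\le4/R+\sqrt{RX_*}$. Choose $R=X_*^{-1/3}$, or let $R\to\infty$ if $X_*=0$. This gives $E_j\le5X_*^{1/3}$ and proves (14).

**Step 3.** *The case $\mu([-1,1])>1$:*

Now $X(u)\ge1/(2+|u|)\ge\frac13\cos\phi$, where $\phi\in(-\pi/2,\pi/2)$. Starting from the right end, divide this range of $\phi$ into consecutive arcs $I_0,I_1,\dots$ of $\mu$-mass one. The last arc may have smaller mass. Let $\ell_i=|I_i|$ and $\psi_i=\ell_0+\dots+\ell_i$.

The initial state $\mathbf e_1$ has $\xi=0$ and $\zeta=1$. By (3a) and (13),
$$\int|\xi|\le\sum_{i\le i'}\ell_i\ell_{i'}\exp(1+i-i')\lesssim\sum_i\ell_i^2,\qquad|\xi(\pi/2)|\le\Sigma:=\sum_i\ell_i\exp(-i).$$
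Exchanging sums shows $\sum_i\psi_i\exp(-2i)\le2\Sigma$. Cauchy–Schwarz then gives $\Sigma\le2\sum_i\ell_i^2/\psi_i$. Since $\psi_i\le\pi$, (3b) yields
$$E_j\lesssim\sum_i\ell_i^2/\psi_i.$$

Let $\chi_i$ be the cosine of the midpoint of $I_i$. Then $\ell_i/\pi\le\chi_i\le\psi_i$. By concavity, $\cos\phi\asymp\chi_i$ on the middle third of $I_i$. The image $J_i$ of this third in the $u$-axis has $|J_i|\asymp\ell_i/\chi_i^2$ and $\mu(J_i)\le1$.

By $(*)$, on at least a quarter of $J_i$ we have $\min\{X,1/X\}\gtrsim\min\{\chi_i,|J_i|\}\gtrsim\ell_i$. The weight in (14) is $\asymp\chi_i^{3/2}$ there. So $J_i$ contributes at least a constant times
$$\ell_i^{4/3}\chi_i^{-1/2}\gtrsim\ell_i^2/\chi_i\ge\ell_i^2/\psi_i.$$
The $J_i$ are disjoint, and (14) follows.

**Step 4.** *A random chain of Hessians:*

Let $c_1,c_2,\dots$ be independent with density $\frac14(1+|c|)^{-3/2}$. Set
$$\Lambda_l=2(1+c_l^2),\qquad\epsilon_l=\frac1{2\Lambda_l}\le\frac14,\qquad T_l=\sqrt{\Lambda_l}\begin{bmatrix}1&0\\-c_l/\epsilon_l&1/\epsilon_l\end{bmatrix}.$$
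Let $S_0=I$, $S_l=T_lS_{l-1}$ and $H_l=S_l^\top S_l$. For all $u$,
$$|T_l[1,u]^\top|^2\ge2+2c_l^2+2(u-c_l)^2\ge1+u^2,$$
so $H_l\succeq H_{l-1}$.

Write $\mu_l$ and $X_l$ for the objects of Step 1 with $S=S_l$. The slope $u$ at level $l$ corresponds to the slope $c_l+\epsilon_lu$ at level $l-1$. Monotonicity of the gain gives $\mu_l(J)\le\Lambda_l\,\mu_{l-1}(c_l+\epsilon_lJ)$. As $\Lambda_l\ge1$ and $\Lambda_l\epsilon_l=1/2$,
$$X_l(u)\le\tfrac12X_{l-1}(c_l+\epsilon_lu).$$

The series $U_l=c_{l+1}+\epsilon_{l+1}c_{l+2}+\epsilon_{l+1}\epsilon_{l+2}c_{l+3}+\cdots$ converges almost surely, because $|c_i|\le2^i$ eventually by Borel–Cantelli. It satisfies $U_{l-1}=c_l+\epsilon_lU_l$. Thus $X_l(U_l)\le\frac12X_{l-1}(U_{l-1})$, and
$$\sum_{l\ge0}f(X_l(U_l))\le\frac2{1-2^{-1/3}}<10.$$

Each $U_l$ is independent of $S_l$ and has the law of $U_0$. We claim that this law dominates a constant multiple of $(1+|u|)^{-3/2}du$. First, $|U_0|\le1$ has positive probability: for large $i$, it suffices that $|c_1|,\dots,|c_i|\le1/4$ and $|U_i|\le4^i/2$. Next, given $U_1\in[-1,1]$, the map
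$$c_1\mapsto U_0=c_1+\frac{U_1}{4(1+c_1^2)}$$
has derivative in $[3/4,5/4]$ and moves points by at most $1/4$. This proves the claim.

Conditioning on $S_l$ and using (14), we obtain
$$\mathbb E\sum_{l\ge0}E_j(S_l)\lesssim\mathbb E\sum_{l\ge0}f(X_l(U_l))<10.$$
Let $C_1$ be the resulting absolute bound on the left side.

**Step 5.** *Selection of the map:*

The constant $C_0=2\,\mathbb E\ln\|T_1\|$ is positive and finite, and $\mathbb E\ln\|H_N\|\le C_0N$. Take $N=\lfloor\ln K/(3C_0)\rfloor$. By Markov's inequality, each of the events
$$H_N\preceq KI,\qquad\sum_{l=0}^N\sum_{j=1}^nE_j(S_l)\le3C_1n$$
has probability at least $2/3$. Fix an outcome in both. Then some $l\le N$ has $H_l\in\mathcal H_K$ and $\sum_jE_j(S_l)\le9C_0C_1n/\ln K$.

Take $H=H_l$ and $y(0)=\mathbf e_1$. Every transition matrix has norm at most one, so $|y(n\pi)|\ge1-\sum_jE_j(S_l)$. Since $|y|$ is nonincreasing, (12) follows.

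**Step 6.** *A matching schedule:*

Cycle through the constant gains $2^j/K$, $0\le j\le\lceil\frac32\log_2K\rceil$, using each for one half-turn. Geometric cycling of a parameter is a classical device [13]. On $\mathcal H_K$ we have $\lambda_1/\sqrt\kappa\in[K^{-1/2},K]$, so some half-turn of each cycle has $B\in[1,2]$. By (11), it removes a fixed fraction of the deficit. The other half-turns do not increase the deficit, so a bounded number of cycles halves it. ∎

**Remark 1.** Theorem 1 places no bound on the size of the gain. If a seeker (6) has a monotone average gain, Proposition 1 transfers (12) to the dithered vehicle, with an error that vanishes as $\omega\to\infty$.

### B. Settled gains

The schedule in Step 6 does not repeat every half-turn. For gains that do, the penalty is polynomial. The next estimate does not require monotonicity.

**Proposition 3.** *Let $g_H$ be $\pi$-periodic and $0<s<\pi/2$. Let $m$ be the integral of $\lambda_1g_H$ over the time interval of length $2s$ centered at an instant when $e$ is an eigenvector for $\lambda_1$. Then*
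$$1-r\le3\Big(\sqrt m+\frac5{s\sqrt\kappa}\Big)^2.\tag{15}$$
*In particular,*
$$1-r\lesssim\frac{1+(\lambda_2\sup g_H)^{2/3}}{\kappa}.\tag{16}$$

**Theorem 2** (Fifth-root law). *Every settled monotone gain law on $\mathcal H_K$ satisfies*
$$1-\exp(-\pi\rho_K)\le30K^{-1/5}.$$
*The settled monotone law $g_H=K^{1/5}\operatorname{tr}H^{-1}$ has $\rho_K\gtrsim K^{-1/5}$.*

*Proof of Theorem 2.* Put $\gamma=K^{-1/5}$. For the first claim we may assume $\gamma<1/30$. Let $s=5\gamma^2$, and let $m_*$ be the least integral of $g_I$ over a time interval of length $2s$.

**Step 1.** *The case $m_*\le4\gamma$:*

Choose $H$ with eigenvalues $1$ and $K$, whose first eigenvector is the heading at the center of a minimizing interval. Since $g_H\le g_I$, (15) gives $1-r\le3(2\sqrt\gamma+\sqrt\gamma)^2=27\gamma$.

**Step 2.** *The case $m_*>4\gamma$:*

Choose $H=I$, so that $b=g_I$. Splitting the integral in (3a) into pieces of length $2s$ gives
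$$|\xi|\le\frac{2s}{1-\exp(-m_*)}\le2s\Big(1+\frac1{m_*}\Big)\le3\gamma.$$
By (3b), a unit vector $y$ satisfies $|(I+M)y|\le3\gamma\sqrt{1+\pi^2}<10\gamma$. Lemma 1 gives $1-r\le30\gamma$.

**Step 3.** *Attainment:*

Apply Proposition 2 with $g_0=K^{1/5}/\lambda_1$ and $A=2$. Then $B\sqrt\kappa=K^{1/5}$ and $K^{-3/10}\le B\le K^{1/5}$. All three terms in (11) are at least $K^{-1/5}$. ∎

**Remark 2.** The constants in Theorems 1 and 2 are not optimized, and these bounds are informative only for large $K$. For the Riccati filter we next find the exact leading constant.

## V. Riccati-based Source Seeking

In the average system of the Newton seeker [16], $w=1/d$ converges exponentially to
$$w_H(t)=\int_0^\infty\omega_d\exp(-\omega_d\sigma)\,a(t-\sigma)\,d\sigma.\tag{17}$$
Linearizing the position equation about $x=0$, $d=1/w_H$ gives (8) with the settled monotone law $g_H=k/w_H$. Its rate is the Floquet counterpart of the eigenvalues used in [16]. Since $a$ is a constant plus a sinusoid of frequency $2$,
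$$\frac{\operatorname{tr}H}2\Big(1-\frac{\omega_d}{\sqrt{\omega_d^2+4}}\Big)\le w_H\le\lambda_2.\tag{18}$$

**Theorem 3** (Fourth-root law). *Consider (8) with $g_H=k/w_H$.*

*(i) For fixed $k,\omega_d>0$, we have $\rho(H)\asymp1/\kappa$, with constants depending on $k$ and $\omega_d$.*

*(ii) For fixed $\omega_d>0$, we have $\sup_k\rho_K\asymp K^{-3/5}$, with constants depending on $\omega_d$. The best constant gain independent of $H$ achieves the same order.*

*(iii) For all $k,\omega_d>0$, we have $1/\rho_K\ge K^{1/4}-3$. Moreover,*
$$\lim_{K\to\infty}K^{1/4}\sup_{k,\omega_d>0}\rho_K=1.$$

*Proof of Theorem 3.*

**Step 1.** *Circular maps and the determinant:*

For $H=\lambda I$, system (2) has characteristic polynomial $s^2+ks+1$. Hence $\rho=k/2$ if $k\le2$, while $\rho\le1$ and $\rho+1/\rho=k$ if $k\ge2$. Proposition 2 shows that $\rho_K>0$. It follows that
$$\rho_K\le\min\{1,2/k\},\qquad k\le\rho_K+1/\rho_K.\tag{19}$$
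For every $H$ we have $a/w_H=1+\dot w_H/(\omega_dw_H)$. Liouville's formula gives $\det M=\exp(-\pi k)$, and so $\rho(H)\le k/2$.

**Step 2.** *Fixed bandwidth:*

In this step, constants may depend on $\omega_d$. By (18), $g_H\asymp k/\lambda_2$. Estimates (11) and (16) become
$$\rho(H)\gtrsim\min\Big\{\frac k\kappa,\frac{k^{2/3}}\kappa,\frac{\kappa^{3/2}}k\Big\},\qquad1-r\lesssim\frac{1+k^{2/3}}\kappa.$$
Together with $\rho(H)\le k/2$, these prove (i).

For (ii), the first estimate with $k=K^{3/5}$ gives $\rho_K\gtrsim K^{-3/5}$. The reverse bound follows from (19) if $k\ge K^{3/5}$. For smaller $k$ it follows from the second estimate at $\kappa=K$ and from $\rho_K\le1$.

For a constant gain $g=k/K$, the Hessians $KI$ and $\operatorname{diag}(1,K)$ give the same two upper bounds. The choice $g=K^{-2/5}$ has $B\sqrt\kappa\ge K^{-2/5}$ and $K^{-9/10}\le B\le K^{3/5}$, so (11) shows that it attains the order.

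**Step 3.** *A trace inequality:*

Take $H=\operatorname{diag}(1,K)$ and $P=Se$, so that $\dot y=-g_HPP^\top y$. Let $\eta=\int_0^\pi g_HP_1^2\,dt$. By Cauchy–Schwarz, every $y$ satisfies
$$\big(\mathbf e_1^\top(I-M)y\big)^2\le\frac\eta2\big(|y|^2-|My|^2\big).$$
Set $Q=(I+M)(I-M)^{-1}$. If $z=(I-M)y$, then $z^\top Qz=|y|^2-|My|^2$. Therefore $Q_{11}\ge2/\eta$ and $Q_{22}\ge0$.

The eigenvalues $m_1,m_2$ of $M$ can be ordered so that $|m_1|=\exp(-\pi\rho(H))$ and $|m_2|\le\exp(-\pi k/2)$. Since $\operatorname{tr}Q=\sum_i(1+m_i)/(1-m_i)$,
$$\frac2\eta\le\coth\frac{\pi\rho(H)}2+\coth\frac{\pi k}4.\tag{20}$$

Jensen's inequality in (17), followed by (9), gives
$$\eta\le k\int_0^\pi\frac{dt}{w_H}\le k\int_0^\pi\frac{dt}a=\frac{\pi k}{\sqrt K}.$$
Using $\coth z\le1+1/z$ and (19), we obtain
$$\sqrt K\le\frac k{\rho_K}+\pi k+2\le\frac1{\rho_K^2}+\frac\pi{\rho_K}+3+\pi\le\Big(\frac1{\rho_K}+3\Big)^2.$$
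This is the inequality in (iii).

**Step 4.** *Attainment of the constant:*

Let $k=K^{1/4}$, and first consider the limiting gain $g_H=k/a$. By (9) and (10),
$$b=B/\Omega\ge B,\qquad B:=k/\sqrt\kappa\ge1/k,\qquad\int_{-\pi/2}^{\pi/2}b\,d\phi=\pi k.$$
Let $L$ be the loss on $[-\pi/2,\pi/2]$ from a unit initial vector. We claim that $\liminf kL\ge2\pi$ as $K\to\infty$, uniformly in $\kappa\le K$ and in the initial vector.

Otherwise there is a sequence along which $kL$ tends to a limit below $2\pi$ and $B\to B_\infty\in[0,\infty]$. Then $L\to0$, so $|y|\to1$ uniformly. Each possible value of $B_\infty$ leads to a contradiction.

- If $0<B_\infty<\infty$, Lemma 2 on $|\phi|\le1/2$ keeps $L$ away from zero.

- If $B_\infty=\infty$, then $\int\xi^2\le L/(2B)\to0$. By (2), along a subsequence $\zeta$ converges uniformly to $1$ or $-1$. For any smooth cutoff $0\le\chi\le1$ that vanishes at both ends,
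$$\frac{\pi kL}2\ge\Big(\int\chi b\xi\Big)^2=\Big(\int\chi\zeta+\int\chi'\xi\Big)^2\longrightarrow\Big(\int\chi\Big)^2.$$
Letting $\int\chi\to\pi$ gives $\lim kL\ge2\pi$.

- If $B_\infty=0$, then $\kappa\to\infty$. Pass to a subsequence with $y(0)\to\bar y$, a unit vector. For fixed $\psi<\pi/2$, we have $b/B\to1/\cos^2\phi$ and $y\to\bar y$ uniformly on $[-\psi,\psi]$. Hence
$$\lim kL\ge\liminf\frac LB\ge2\int_{-\psi}^{\psi}(\bar y_1^2+\bar y_2^2\tan^2\phi)\,d\phi.$$
As $\psi\to\pi/2$, the right side tends to $2\pi$ if $\bar y_2=0$, and to infinity otherwise.

Thus $1-\|M\|^2\ge(1-o(1))2\pi/k$ uniformly on $\mathcal H_K$. For each fixed $K$, $w_H\to a$ uniformly in $t$ and $H\in\mathcal H_K$ as $\omega_d\to\infty$. The same estimate therefore holds for a sufficiently large finite $\omega_d=\omega_d(K)$, and $\rho_K\ge(1-o(1))K^{-1/4}$. ∎

## VI. Affine-Invariant Source Seeking

### A. Design

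By (9), the damping $b$ equals the constant $k$ exactly when
$$g_H=k\,\frac{\sqrt{\det H}}{(e^\top He)^2}.$$
This gain is not monotone: along the first axis of $\operatorname{diag}(1,K)$ it equals $k\sqrt K$. To generate it from measurements, we use (6) with a symmetric matrix state $\Gamma\succ0$:
$$d=\frac1{e^\top\Gamma^{-1}e},\qquad D=\frac{d^2}{\sqrt{\det\Gamma}},\qquad\dot\Gamma=\omega_dD\,(1-d\hat a)\,ee^\top.\tag{21}$$
The dither and demodulation signals are those of [16]. In axes attached to the initial heading, $e$ is supplied by a clock, so no additional sensor is needed.

Rank-one updates from directional curvature are known in optimization [5], [11]. Here the normalization is chosen to absorb the time change (9). By Proposition 1, the average system is
$$\dot x=-kD\,ee^\top Hx,\qquad\dot\Gamma=\omega_dD(1-da)\,ee^\top,\qquad\dot\nu=h(F(x)-\nu).\tag{22}$$

### B. Analysis

**Theorem 4** (Hessian-invariant seeking). *Let $\alpha,\omega_d,h>0$ and $p\in(1/2,1)$. Under Assumption 1, the point $x=x^*$, $\Gamma=H^{-1}$, $\nu=F^*$ is sGPUAS on $\{\Gamma\succ0\}$ for (4), (6), (21). For every $H\succ0$, the Floquet exponents over a full turn of (22), linearized at this point, are the roots of*
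$$(s^2+ks+1)(s^3+\omega_ds^2+4s+2\omega_d)(s+h).\tag{23}$$
*The first factor governs the position. In particular, $\alpha=4$ gives position rate $1$ for every $H$.*

*Proof of Theorem 4.*

**Step 1.** *Removal of the Hessian:*

Let $y=Sx$, $G=S\Gamma S^\top$ and $v=e(\phi)$. Define $\hat d=1/(v^\top G^{-1}v)$ and $\hat D=\hat d^2/\sqrt{\det G}$. From $Se=\sqrt a\,v$ we get $da=\hat d$ and $Da=\hat D\dot\phi$. The first two equations of (22) become
$$y'=-k\hat D\,vv^\top y,\qquad G'=\omega_d\hat D(1-\hat d)\,vv^\top.\tag{24}$$
This nonlinear system does not contain $H$.

**Step 2.** *Stability of the average system:*

We add $|y|^2/2$ to the trace and log-determinant function of [2]:
$$V=\tfrac12|y|^2+\operatorname{tr}G-\ln\det G-2.$$
This function is positive definite about $(0,I)$ and has compact sublevel sets in $\{G\succ0\}$. Along (24),
$$V'=-k\hat D\,(v^\top y)^2-\omega_d\frac{\hat D}{\hat d}(1-\hat d)^2.$$

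In the frame rotating with $v$, system (24) is autonomous and $V$ is unchanged. If $V'\equiv0$ along a solution, then $y$ and $G$ are constant, with $v^\top y=0$ and $v^\top G^{-1}v=1$ for every unit vector $v$. This forces $y=0$ and $G=I$. LaSalle's principle gives global asymptotic stability, which is uniform by autonomy.

Elapsed $\phi$ and elapsed $t$ differ by at most $\pi$. Also, $\nu-F^*$ is the output of a stable linear filter driven by $-|y|^2/2$. Hence the equilibrium of (22) is globally uniformly asymptotically stable on $\{\Gamma\succ0\}$.

**Step 3.** *Practical stability:*

The variables $(y,\log G,\nu-F^*)$ are global Euclidean coordinates. Solutions of (22) from a compact set remain in a compact set, and the clock $e$ is bounded. Proposition 1 thus verifies the hypothesis of Lemma 3, and the point is sGPUAS.

**Step 4.** *Linearization:*

At $G=I$, the $y$-equation is (2) with $b=k$, which gives the first factor of (23). Let $E$ denote $G-I$ in the rotating frame. To first order,
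$$E_{11}'=2E_{12}-\omega_dE_{11},\qquad E_{12}'=E_{22}-E_{11},\qquad E_{22}'=-2E_{12}.$$
This gives the second factor, and $\nu$ gives the third. A full turn advances both $t$ and $\phi$ by $2\pi$, so the exponents are the same in both time variables. ∎

**Remark 3.** Rate $1$ is the best that the seeker of [16] attains on circular maps. The steady-state gain of (21) peaks at $k\sqrt\kappa\,\|H^{-1}\|$. By (16), every settled gain whose rate stays bounded away from zero as $\kappa\to\infty$ needs a peak of at least this order.

**Remark 4.** As in [16], the invariance concerns the local rate of the average system. The estimator's transient depends on the initial mismatch $G(0)$, and the required $\omega$ may depend on $H$. We claim no uniform bound on either.

## VII. Numerical Example

We evaluate the bounds at the gains used in the simulations of [16]: $\omega_0=1$, $\alpha=2$ and $\omega_d=0.3$. On every circular map the position rate is $1/2$.

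Now take $H=\operatorname{diag}(1,100)$. By (18), $w_H>43$, so $\eta<\pi/86$. Inequality (20) gives $\coth(\pi\rho/2)>53.2$, and hence $\rho<0.012$. An axis ratio of ten therefore slows the Riccati seeker by a factor of more than forty. With the same gains, the seeker (21) has position rate $1/2$ on this map, by (23).

## VIII. Conclusion

Inverting the curvature gives Hessian invariance on circular quadratic maps. On elliptic ones, no monotone scalar gain can do so at a constant turning rate, even with exact knowledge of the Hessian. We found the sharp worst-case cost in the average dynamics for the Riccati filter, for settled monotone gains, and for monotone gains with arbitrary time dependence.

The gain $k\sqrt{\det H}/(e^\top He)^2$ removes this cost in steady state and can be generated from the same measurements. We have not determined how fast the dither frequency must grow with the condition number.

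## Appendix

*Proof of Lemma 1.* Put $M$ in Schur form, with diagonal entries $m_1,m_2$ and off-diagonal entry $c$. Then
$$0\le\det(I-M^*M)=(1-|m_1|^2)(1-|m_2|^2)-|c|^2.$$
The diagonal entries of $(I\pm M)^{-1}$ have modulus at most $1/(1-r)$. The remaining entry has modulus at most
$$\frac{|c|}{(1-|m_1|)(1-|m_2|)}\le\frac{1+r}{1-r}\le\frac2{1-r}.\qquad∎$$

*Proof of Lemma 2.* Cauchy–Schwarz gives $\int|\xi|\le\Xi:=\sqrt{\ell L/(2b_0)}$. So $\zeta$ varies by at most $\Xi$ on the interval. Let $\chi$ be the tent function of height one on the interval. By (2),
$$\Big|\int\chi\zeta\Big|=\Big|\int(b\chi-\chi')\xi\Big|\le(Ab_0+2/\ell)\,\Xi.$$
Since $\int\chi=\ell/2$, it follows that $\sup|\zeta|\lesssim(b_0/\ell+\ell^{-2})\Xi$. At some point $|\xi|\le\Xi/\ell$, and there
$$1-L\le|y|^2\lesssim\Big(\frac{b_0}\ell+\frac1{b_0\ell^3}\Big)L.$$
The bracket is at least $2$, and the claim follows. ∎

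*Proof of Proposition 1.* Put $\tau=\omega t$, $\varepsilon=\omega^{p-1}$ and $\delta=1/(\omega\varepsilon^2)=\omega^{1-2p}$. All estimates are taken on a compact neighborhood of the given set.

Write $x=z+\alpha\varepsilon e\sin\tau$, $R=F(z)-\nu$ and $F_e=-e^\top Hz$. Expanding the quadratic map gives
$$\begin{aligned}
\dot z&=D(q)e\,(\varepsilon^{-1}R\sin\tau+\alpha F_e\sin^2\tau)+O(\varepsilon),\qquad\dot\nu=hR+O(\varepsilon),\\
\hat a&=\Big(\frac{8R}{\alpha^2\varepsilon^2}+\frac{8F_e}{\alpha\varepsilon}\sin\tau-4a\sin^2\tau\Big)\cos2\tau.
\end{aligned}$$

Let $\Psi_s$ be the local flow of $f_1$. Substitute $q=\Psi_s(\tilde q)$ with $s=4\alpha^{-2}\delta R\sin2\tau$. This cancels the term of order $\varepsilon^{-2}$ and leaves
$$\dot{\tilde q}=f_0(\tilde q)+f_1(\tilde q)\Big[\Big(\frac{8F_e}{\alpha\varepsilon}\sin\tau-4a\sin^2\tau\Big)\cos2\tau-\frac{4\delta}{\alpha^2}\dot R\sin2\tau\Big]+O(\delta).$$
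Here $\dot R=\varepsilon^{-1}D(q)F_eR\sin\tau+O(1)$, and $q$ is $\pi$-periodic in $\tau$ when the other variables are frozen. Thus $Z=(z,\tilde q,\nu,\theta)$ satisfies
$$\dot Z=\varepsilon^{-1}A_1(Z,\tau,\delta)+A_0(Z,\tau)+O(\varepsilon+\delta).$$
The smooth function $A_1$ changes sign under $\tau\mapsto\tau+\pi$, so it has zero mean for every $\delta$. The other term is
$$A_0=\big(\alpha D(\tilde q)F_ee\sin^2\tau,\ f_0(\tilde q)-4af_1(\tilde q)\sin^2\tau\cos2\tau,\ hR,\ 1\big).$$
Its mean $\bar A_0$ is the vector field of (7), together with $\dot\theta=1$.

Let $\Pi=\int_0^\tau(\varepsilon^{-1}A_1+A_0-\bar A_0)$, with $Z$ frozen. This function is periodic in $\tau$, and $\Pi$, $\partial_Z\Pi$ and $\dot Z$ are $O(1/\varepsilon)$. Hence $Y=Z-\Pi/\omega$ satisfies $\dot Y=\bar A_0(Y)+O(\varepsilon+\delta)$. Each change of variables is $O(\varepsilon+\delta)$-close to the identity. Gronwall's inequality gives the estimate up to the first exit from the neighborhood, and excludes such an exit for large $\omega$. ∎

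*Proof of Proposition 2.* By (9) and (10), $b\asymp B/\Omega^2$. Put
$$\ell=\tfrac12\min\big\{1,\max\{B^{1/3},\kappa^{-1/2}\}\big\}.$$
Every half-turn contains, modulo $\pi$, one of the two intervals $\pi/2\pm[\ell,2\ell]$. On it, $\Omega\asymp\ell^2$ and $b\asymp B/\ell^4$. Lemma 2 gives $1-\|M\|^2\gtrsim\min\{B/\ell,\ell^5/B\}$. This minimum has order $B\sqrt\kappa$ if $B\le\kappa^{-3/2}$, order $B^{2/3}$ if $\kappa^{-3/2}\le B\le1$, and order $1/B$ if $B\ge1$. ∎

*Proof of Proposition 3.* We may assume $r<1$. Use principal axes, put $P=Se$, and take $M$ over $\theta\in[-s,\pi-s]$. Start from the unit vector $y=\delta(I-M)^{-1}\mathbf e_1$, where $\delta>0$. Lemma 1 gives $\delta\ge(1-r)/3$. Over the half-turn, $y$ changes by $-\delta\mathbf e_1$, so
$$\int g_H(P^\top y)^2dt=\tfrac12\big(1-|y-\delta\mathbf e_1|^2\big)\le\delta.$$

On $[-s,s]$, Cauchy–Schwarz bounds the change in $y_1$ by $\sqrt{m\delta}$.

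On $[s,\pi-s]$, we have $\dot y_1=\beta\dot y_2$ with $\beta=\kappa^{-1/2}\cot\theta$. The function $\beta$ decreases from $\beta_0$ to $-\beta_0$, where $\beta_0\le1/(s\sqrt\kappa)$. Since $|y_1|\le1$,
$$g_H(P^\top y)^2=|\dot y_2|\,|y_2+\beta y_1|\ge|\dot y_2|\,(|y_2|-\beta_0)_+.$$
Let $[c-\ell,c+\ell]$ be the range of $y_2$ on this interval. Then
$$\delta\ge\int_{c-\ell}^{c+\ell}(|\sigma|-\beta_0)_+\,d\sigma\ge(\ell-\beta_0)_+^2,$$
so $\ell\le\beta_0+\sqrt\delta$. Integrating $\int\beta\,d(y_2-c)$ by parts bounds the change in $y_1$ by $4\beta_0\ell$.

Adding the two changes gives $\delta\le\sqrt{m\delta}+4\beta_0(\beta_0+\sqrt\delta)$. This implies $\sqrt\delta\le\sqrt m+5\beta_0$ and proves (15).

For (16), let $N=\lambda_2\sup g_H$. Then $m\le2sN/\kappa$, and we choose $s=\min\{1,N^{-1/3}\}$. ∎

## References

[1] Z. Artstein and E. F. Infante, "On the asymptotic stability of oscillators with unbounded damping," *Quart. Appl. Math.*, vol. 34, pp. 195–199, 1976.

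[2] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, vol. 26, pp. 727–739, 1989.

[3] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[4] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle," *J. Approx. Theory*, vol. 141, pp. 189–213, 2006.

[5] J. E. Dennis and H. Wolkowicz, "Sizing and least-change secant methods," *SIAM J. Numer. Anal.*, vol. 30, pp. 1291–1314, 1993.

[6] A. Ghaffari, M. Krstić, and D. Nešić, "Multivariable Newton-based extremum seeking," *Automatica*, vol. 48, pp. 1759–1767, 2012.

[7] L. Hatvani, "Integral conditions on the asymptotic stability for the damped linear oscillator with small damping," *Proc. Amer. Math. Soc.*, vol. 124, pp. 415–422, 1996.

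[8] D. James-Kavanaugh, P. McNamee, Q. Wang, and Z. Nili Ahmadabadi, "Servos for local map exploration onboard nonholonomic vehicles for extremum seeking," arXiv:2509.16365, 2025.

[9] F. Karimi, M. Mojiri, M. Ghadiri-Modarres, and A. Mohammadpour, "Multivariable Newton-based extremum seeking with bounded update rates," arXiv:2609.28728, 2026.

[10] C. Labar, E. Garone, M. Kinnaert, and C. Ebenbauer, "Newton-based extremum seeking: A second-order Lie bracket approximation approach," *Automatica*, vol. 105, pp. 356–367, 2019.

[11] D. Leventhal and A. S. Lewis, "Randomized Hessian estimation and directional search," *Optimization*, vol. 60, pp. 329–345, 2011.

[12] L. Moreau and D. Aeyels, "Practical stability and stabilization," *IEEE Trans. Autom. Control*, vol. 45, pp. 1554–1558, 2000.

[13] D. W. Peaceman and H. H. Rachford, "The numerical solution of parabolic and elliptic differential equations," *J. Soc. Indust. Appl. Math.*, vol. 3, pp. 28–41, 1955.

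[14] V. H. P. Rodrigues, T. R. Oliveira, and M. Krstić, "Nonholonomic event-triggered source seeking," arXiv:2611.26802, 2026.

[15] R. A. Smith, "Asymptotic stability of $x''+a(t)x'+x=0$," *Quart. J. Math. Oxford*, vol. 12, pp. 123–126, 1961.

[16] V. Todorovski and M. Krstić, "Newton nonholonomic source seeking for distance-dependent maps," arXiv:2307.11923, 2023.

[17] C. Zhang, D. Arnold, N. Ghods, A. Siranosian, and M. Krstić, "Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity," *Systems & Control Letters*, vol. 56, pp. 245–252, 2007.
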